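# A Short Convergence Proof for an Adaptive Gradient-type Method for Composite Problems with Gradient Dominance and Inexact Function Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the main theorem of Stonyakin, Kuznetsova, Artamonov, Baran and Fitaev on their adaptive proximal gradient method. The assumptions are theirs: the composite term is convex, the differentiable term has a quadratic upper bound up to an error, computed values underestimate the objective by at most $\delta$, and the proximal Polyak–Łojasiewicz inequality with constant $\mu$ holds for all step parameters $\alpha\ge\mu$. The convergence estimate follows from one recursion for the computed values. Termination and the bound on the number of auxiliary problems follow from one inequality at a rejected step. Both bounds imply the original ones.

## 1. Introduction

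Linear convergence of gradient descent does not require strong convexity. Polyak [1] obtained it from a gradient dominance inequality, and Karimi, Nutini and Schmidt [2] extended this argument to proximal steps. Errors in the data and weaker smoothness can be handled by adding a constant to the quadratic upper bound, as in the inexact oracle of Devolder, Glineur and Nesterov [3]. Building on [5], the paper [4] combines these ideas in a method that tunes both the smoothness constant and the error level. Our purpose is to simplify the proof of its main result, [4, Theorem 2].

Consider the problem
$$F(x)=f(x)+g(x)\to\min_{x\in\mathbb R^d},$$
where $f$ is differentiable, $g$ is proper, closed and convex, and the optimal value $F^*$ is finite. Put $Q=\operatorname{dom} g$. For $x\in Q$ and $\alpha>0$, define
$$m_\alpha(x,y)=\langle\nabla f(x),y-x\rangle+\frac\alpha2\|y-x\|^2+g(y)-g(x),\qquad T_\alpha(x)=\arg\min_y m_\alpha(x,y).$$
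The norm is Euclidean. The minimizer $T_\alpha(x)\in Q$ exists and is unique by strong convexity. Computing it is the *auxiliary problem*.

The gradient dominance condition with constant $\mu>0$ and step parameter $\alpha$ is
$$m_\alpha(x,T_\alpha(x))\le-\frac\mu\alpha\,(F(x)-F^*)\qquad\forall x\in Q.\tag{1}$$
In the notation of [2, 4], this is $\frac12\mathcal D_g(x,\alpha)\ge\mu(F(x)-F^*)$, since $\mathcal D_g(x,\alpha)=-2\alpha\, m_\alpha(x,T_\alpha(x))$.

The method has access to a function $f_\delta$ such that, for fixed $L,\delta>0$,
$$f_\delta(y)\le f(y)\le f_\delta(x)+\langle\nabla f(x),y-x\rangle+\frac L2\|y-x\|^2+\delta\qquad\forall x,y\in Q.\tag{2}$$
With $F_\delta=f_\delta+g$, condition (2) reads
$$F_\delta(y)\le F(y)\le F_\delta(x)+m_L(x,y)+\delta.\tag{3}$$
In particular, $y=x$ gives $F_\delta\le F\le F_\delta+\delta$.

The proof in [4] is already short. For the convergence estimate, it converts computed values into exact ones at every iteration, losing $\delta$ each time. For the cost estimate, it expresses the work of each iteration through the logarithm of a ratio of error levels, compares this with the corresponding ratio of smoothness constants, and telescopes both sums. It then uses an alternative: one of the two final parameters is at most twice its true value (see Remark 1). This alternative is asserted there and in [5] without proof. It needs a separate argument, such as an induction over the iterations.

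Telescoping the work of the iterations is the approach of Nesterov [6]. Recently, Vasin, Tyurin and Gasnikov [7, Lemma C.2] applied it to a related method whose parameters share one doubling index. They too first bound that index and then telescope.

Under (2) and (1) for all $\alpha\ge\mu$, this note does the following.

- It proves the convergence estimate by a recursion for $F_\delta$, passing to $F$ only at the endpoints. As a result, $\delta$ appears explicitly only once in the estimate.
- It proves termination and the cost estimate together. The per-iteration counts, their comparison, the telescoping sums and the alternative are all unnecessary.

The ingredients have precedents. The descent step is that of [2, Theorem 5]. Gradient dominance is written in terms of computed values by Kuruzov, Stonyakin and Alkousa [8, Remark 2], and Sun and Nocedal [9] work with computed values in a trust-region method. Counting unsuccessful steps by one multiplicative inequality is standard in adaptive regularization; see Birgin et al. [10]. Our contribution is to use these devices to remove the steps listed above. No result from these papers is used in the proofs.

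## 2. Gradient-type Methods for Composite Problems with Inexact Function Values

For completeness we first treat the constant step [4, Theorem 1], where the argument is the usual one. The restriction $\mu\le L$ is implicit in [4].

**Theorem 1.** *Let $0<\mu\le L$, let (1) hold for $\alpha=L$, and let (2) hold with $f_\delta=f$. If $x_0\in Q$ and $x_k=T_L(x_{k-1})$, then, with $q=1-\mu/L$,*
$$F(x_k)-F^*\le q^k\,(F(x_0)-F^*)+\frac L\mu\,(1-q^k)\,\delta .$$

**Proof.** By (3) and (1),
$$F(x_k)-F^*-\frac{L\delta}\mu\le q\left(F(x_{k-1})-F^*-\frac{L\delta}\mu\right).$$
Since $q\ge0$, this can be iterated. ∎

We now turn to the adaptive method of [4].

> **Algorithm 1.** Adaptive proximal gradient method.
>
> Input: $x_0\in Q$, $\ \mu\le L_0\le L$, $\ \delta_0>0$. For $k=1,\dots,N$:
>
> 1. Set $\delta_k=\delta_{k-1}/2$. Set $L_k=L_{k-1}/2$ if $L_{k-1}>2\mu$, and $L_k=L_{k-1}$ otherwise.
> 2. Compute $x_k=T_{L_k}(x_{k-1})$.
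> 3. Accept $x_k$ and end the iteration if
> $$F_\delta(x_k)\le F_\delta(x_{k-1})+m_{L_k}(x_{k-1},x_k)+\delta_k.\tag{4}$$
> Otherwise reject $x_k$, double $L_k$ and $\delta_k$, and return to step 2.

The listing in [4] prints (4) as the condition for staying in the inner loop. This is a misprint: the proof there uses (4) as the exit condition, as we do.

**Theorem 2.** *Let (2) hold, and let (1) hold for every $\alpha\ge\mu$. Then Algorithm 1 completes all $N$ iterations, and the following statements hold.*

*(i) For $k=1,\dots,N$, with the accepted values $L_s,\delta_s$ and $q_s=1-\mu/L_s$,*
$$F(x_k)-F^*\le(F(x_0)-F^*)\prod_{s=1}^kq_s+\sum_{l=1}^k\delta_l\prod_{s=l+1}^kq_s+\delta,\tag{5}$$
*where an empty product equals 1.*

*(ii) The auxiliary problem is solved at most*
$$2N+\lceil\log_2M\rceil\tag{6}$$
*times, where $M=\max\{L/L_0,\ \delta/\delta_0\}\ge1$.*

**Proof.**

(i) The parameter $L_k$ is halved only from values above $2\mu$, so $L_k\ge\mu$ and $q_k\ge0$. Put $e_k=F_\delta(x_k)-F^*$. At an accepted step, (4) and (1) give the first inequality below, and $F\ge F_\delta$ gives the second:
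$$e_k\le e_{k-1}-\frac\mu{L_k}\,(F(x_{k-1})-F^*)+\delta_k\le q_ke_{k-1}+\delta_k .$$
Iterating this, and using $e_0\le F(x_0)-F^*$ and $F(x_k)-F^*\le e_k+\delta$, we get (5) for every completed iteration.

(ii) Consider the $r$-th rejection in the whole run. Before it, each of the two parameters has been doubled $r-1$ times and halved at most $N$ times. Their current values are therefore at least $2^{r-1-N}L_0$ and $2^{r-1-N}\delta_0$. By (3), the test (4) cannot fail when these values are at least $L$ and $\delta$ respectively. Hence
$$2^{r-1-N}<M,\qquad\text{that is,}\qquad r\le N+\lceil\log_2M\rceil .$$
So there are finitely many rejections, and every iteration is completed. Adding the $N$ accepted steps gives (6). ∎

**Remark 1 (comparison with the original statement).** In our notation, [4, Theorem 2(i)] bounds $F(x_k)-F^*$ by
$$(F(x_0)-F^*)\prod_{s=1}^kq_s+\delta_k+\delta+\sum_{l=0}^{k-1}(\delta_l+\tilde\delta)\prod_{s=l+1}^kq_s,\tag{7}$$
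where $\tilde\delta$ is not defined and evidently stands for $\delta$. For any $\tilde\delta\ge0$, expression (7) exceeds the right side of (5) by
$$\delta_0\prod_{s=1}^kq_s+\tilde\delta\sum_{l=0}^{k-1}\prod_{s=l+1}^kq_s\ge0 .$$
The first product in (7) is printed in [4] as a sum. That version follows too, because $0\le q_s<1$ gives $\prod_s q_s\le\sum_s q_s$. Finally,
$$\lceil\log_2M\rceil<\log_2(2M)=\max\left\{\log_2\frac{2L}{L_0},\ \log_2\frac{2\delta}{\delta_0}\right\},$$
so (6) implies [4, Theorem 2(ii)]. Thus Theorem 2 contains the original theorem in full.

The alternative used in the original proof, and avoided here, is that $\delta_N\le2\delta$ or $L_N\le2L$. It is stated in this form in [5], and printed in [4] with $L$ in place of $2L$.

**Remark 2 (checking the hypothesis).** The paper [4] cites [2, Lemma 1] to show that (1) for $\alpha=\mu$ implies (1) for all $\alpha\ge\mu$. Theorem 2 does not need this fact, but it takes one line. With $t=\mu/\alpha$ and $z=T_\mu(x)$, convexity of $g$ and the identity $\alpha t^2=\mu t$ give
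$$m_\alpha(x,T_\alpha(x))\le m_\alpha(x,x+t(z-x))\le t\,m_\mu(x,z)\le-t\,(F(x)-F^*).$$
This is the same convexity scaling that underlies the proof in [2].

## 3. An Example

The following run can be computed by hand. Let $0<\mu<1/2$ and
$$f(u,v)=\tfrac12(3u^2+\mu v^2),\qquad g=0,\qquad f_\delta=f-\delta .$$
Condition (2) holds with $L=3$. Condition (1) holds for every $\alpha>0$, since $\frac12\|\nabla f\|^2\ge\mu f$. Take $x_0=(1,0)$, $L_0=1$ and $\delta_0=16^{-N}$.

As long as both parameters are halved in step 1, a trial value $L_k=\alpha$ comes with $\delta_k=\alpha\delta_0$. From the point $(u,0)$ it produces $((1-3/\alpha)u,0)$, and (4) becomes
$$\frac{9(3-\alpha)u^2}{2\alpha^2}\le\alpha\delta_0 .$$
This holds for $\alpha=4$. It fails for $\alpha\le2$ whenever $u^2\ge16\delta_0$, because the left side is then at least $18\delta_0$.

By induction, $x_k=(4^{-k},0)$, $L_k=4$ and $\delta_k=4\delta_0$ for $1\le k\le N$. The first iteration tries $\alpha=\frac12,1,2,4$, and each later one tries $\alpha=2,4$. So the auxiliary problem is solved $2N+2$ times.

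If $\delta\le4\delta_0$, then $3\le M\le4$, and (6) is attained for every $N\ge1$. For arbitrary $\delta$ the run is the same. The coefficient of $\delta$ is then $1$ in (5), while in (7) with $\tilde\delta=\delta$ it is
$$\frac4\mu\left(1-\left(1-\frac\mu4\right)^{k+1}\right).$$

## Conclusion

Under the assumptions of [4], the convergence theorem for the adaptive proximal gradient method follows from two observations. The computed values satisfy a contraction recursion of their own, and a rejection is impossible once the doublings sufficiently outnumber the halvings.

The resulting cost bound is attained in the example above. Like the original estimate, (5) is expressed through the parameters selected during the run. These may depend on $\delta$, so the single explicit $\delta$ in (5) does not mean that the total error is always of order $\delta$.

## References

[1] Polyak B. T.: Gradient methods for the minimisation of functionals. USSR Comput. Math. Math. Phys. 3(4), 864–878 (1963).

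[2] Karimi H., Nutini J., Schmidt M.: Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. In: ECML PKDD, pp. 795–811. Springer (2016). arXiv:1608.04636.

[3] Devolder O., Glineur F., Nesterov Yu.: First-order methods of smooth convex optimization with inexact oracle. Math. Program. 146, 37–75 (2014).

[4] Stonyakin F., Kuznetsova O., Artamonov S., Baran I., Fitaev I.: An adaptive gradient-type method for composite optimization problems with gradient dominance condition and generalized smoothness.

[5] Stonyakin F. S.: Adaptation to inexactness for some gradient-type optimization methods. Trudy Instituta Matematiki i Mekhaniki UrO RAN 25(4), 210–225 (2019). arXiv:2110.05117.

[6] Nesterov Yu.: Gradient methods for minimizing composite functions. Math. Program. 140(1), 125–161 (2013).

[7] Vasin A., Tyurin A., Gasnikov A.: Adaptive first-order methods with composite gradient error. arXiv:2610.24863 (2026).

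[8] Kuruzov I. A., Stonyakin F. S., Alkousa M. S.: Gradient-type methods for optimization problems with Polyak–Łojasiewicz condition: early stopping and adaptivity to inexactness parameter. arXiv:2212.04226 (2022).

[9] Sun S., Nocedal J.: A trust region method for the optimization of noisy functions. arXiv:2201.00973 (2022).

[10] Birgin E. G., Gardenghi J. L., Martínez J. M., Santos S. A., Toint Ph. L.: Worst-case evaluation complexity for unconstrained nonlinear optimization using high-order regularized models. Math. Program. 163, 359–368 (2017).
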